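# Equity of highway toll allocation methods: a sharp Lorenz bound and the attainable Gini indices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soto-Rodríguez, Casas-Méndez and Saavedra-Nieves (2025) apply the Segments Equal, Proportional and Compensated Sharing methods to a Spanish highway. There, proportional sharing gives the most equal allocation and compensated sharing the least equal one. We determine which comparisons of their Gini indices hold on all linear highways. One inequality is always valid: the index of equal sharing is at most the average of 1 and the index of compensated sharing. Examples show that, as the number of segments grows, the three indices approach every triple in the unit cube that satisfies this inequality. The inequality follows from a lower bound on the Lorenz curve of the Myerson value in terms of the average tree solution. We prove this bound for every non-negative convex game on a tree, and show that it is asymptotically attained on long highways. Finally, for a given number of segments, we find up to constant factors the largest ratio between the equality indices (one minus Gini) of any two of the methods.

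**Highlights**

- For non-negative convex games on trees, the average tree solution bounds the Lorenz curve of the Myerson value.
- On long highways, the bound is asymptotically attained at all quantiles at once.
- We describe the closure of the set of Gini triples of the three toll methods.
- With $n$ segments, the worst-case ratios of equality indices have order $1$, $\sqrt n$ or $n$.

## 1. Introduction

When a toll highway is run by several operators, the money paid for each trip has to be divided among the segments of the road. Two questions arise about any method for doing so. The first is whether it is stable, in the sense that no group of segments receives less than it collects on its own. The second is how unequal the resulting payments are.

Cooperative game theory has been used to share the cost of a highway among its users, as in Dong et al. (2012) and Kuipers et al. (2013). The division of tolls among segments was formulated by Wu et al. (2024). Their Segments Equal Sharing (SES) method is the Myerson (1977) value of a line-graph game. Soto-Rodríguez et al. (2025) add the Segments Proportional Sharing (SPS) method, which is the $\tau$-value of that game, and the Segments Compensated Sharing (SCS) method, which is its average tree solution (Herings et al., 2008). Shan and Chu (2026) extend the three methods to general networks.

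Soto-Rodríguez et al. (2025) show that SES and SCS are always stable, while SPS is not. They study the second question through the Lorenz curves and Gini indices of the AP68 highway, where SPS is the most equitable method and SCS the least. The Myerson value and the average tree solution have been compared through axioms (van den Brink, 2009; Mishra and Talman, 2010), and the dividend shares of the latter are described by Baron et al. (2011). Bonchiş and Istrate (2012) study the least equal core allocations of a convex game. We know of no earlier bound on the inequality of one of these three methods in terms of another.

In this paper, we ask how far the AP68 comparison can be turned into a theorem. Writing $G$ for the Gini index, we prove that every linear highway satisfies
$$1-G(\mathrm{SES})\ \ge\ \tfrac12\,\bigl(1-G(\mathrm{SCS})\bigr).$$
We then construct examples showing that, up to taking limits over highways of all lengths, this is the only restriction on the three indices. In particular, the constant $1/2$ is best possible and all six strict rankings of the methods occur. The method that is least equitable on the AP68 is thus the only one whose equity guarantees a fixed degree of equity for another, whatever the number of segments.

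The inequality comes from a bound on the whole Lorenz curve. This bound holds for all non-negative convex games on trees and for any distribution of the root in the average tree solution. When the tree is a line and the root is fixed at one end, it is a dual form of the one-sided maximal theorem of Hardy and Littlewood (1930). The passage to a random root does not follow by averaging, and convex games on trees may have negative dividends. We handle the first difficulty with a filling process, suggested by the rising sun lemma (Riesz, 1932) and the divisible sandpile (Levine and Peres, 2009). We handle the second with an algebraic identity.

Section 2 fixes the notation. Section 3 proves the Lorenz bound. Section 4 gives the examples and describes the attainable Gini indices. Section 5 treats a fixed number of segments, and Section 6 concludes. An appendix examines the assumptions of the Lorenz bound.

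## 2. Preliminaries

We recall the solutions for games on trees, the three toll methods and the measures of inequality used below.

### 2.1. Cooperative game theory concepts

Let $N=\{1,\dots,n\}$ be the node set of a tree. We write $[i,j]$ for the set of nodes on the path from $i$ to $j$, ends included. The letter $I$ always denotes a non-empty connected coalition. A *tree game* is a game of the form
$$v(S)=\sum_{I\subseteq S}t_I,\qquad S\subseteq N,$$
with real *dividends* $t_I$. These are the graph-restricted games on the tree (Owen, 1986). The Shapley value of the restricted game, that is, the Myerson value, is
$$Sh_i(v)=\sum_{I\ni i}\frac{t_I}{|I|}.\tag{1}$$

A game is *convex* if $v(S\cup S')+v(S\cap S')\ge v(S)+v(S')$ for all $S,S'$. In a non-negative convex game all marginal contributions are non-negative. The restriction of a convex game to a tree is convex (van den Nouweland and Borm, 1991), so our results on convex tree games cover all such restrictions.

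The *gate* $\pi_I(r)$ of $I$ from a node $r$ is the node of $I$ closest to $r$. Every path from $r$ to a node of $I$ enters $I$ at this gate. Hence, with $D_i^r=\{l\in N: i\in[r,l]\}$,
$$\pi_I(r)=i\quad\Longleftrightarrow\quad i\in I\subseteq D_i^r.\tag{2}$$

The hierarchical outcome with root $r$ (Demange, 2004) pays $v(D_i^r)-v(D_i^r\setminus\{i\})$ to player $i$. By (2), it gives each dividend $t_I$ to the gate $\pi_I(r)$. Drawing the root from a probability vector $p$ gives the random tree solution (Béal et al., 2010),
$$AT^p_i(v)=\sum_{r\in N}p_r\sum_{I:\,\pi_I(r)=i}t_I.\tag{3}$$
The average tree solution is the case of uniform $p$. Both (1) and (3) distribute $v(N)$, and both are non-negative when $v$ is non-negative and convex.

### 2.2. Highway toll allocation problem

A linear highway has segments $1,\dots,n$, in this order. A toll matrix $T$ lists the toll $t_{hk}\ge0$ collected on each trip $[h,k]$, $h\le k$. We assume that the total toll $V$ is positive. The matrix with a unit toll on $[h,k]$ and no other toll is $\delta^{hk}$. The *segments allocation game* is the tree game on the line with dividends $t_{hk}$. It is non-negative and convex.

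The tolls of the trips that use, enter at and exit at segment $i$ are, respectively,
$$M_i=\sum_{h\le i\le k}t_{hk},\qquad e_i=\sum_{k\ge i}t_{ik},\qquad o_i=\sum_{h\le i}t_{hi}.$$

**Definition 2.1** (Wu et al., 2024; Soto-Rodríguez et al., 2025). The SES, SPS and SCS methods are given by
$$f_i^{Se}(T)=\sum_{h\le i\le k}\frac{t_{hk}}{k-h+1},\qquad f_i^{Sp}(T)=t_{ii}+\beta\,(M_i-t_{ii}),$$
$$f_i^{Sc}(T)=\frac{(i-1)e_i+M_i+(n-i)o_i}{n}.$$
Here $\beta=(V-\sum_jt_{jj})/\sum_j(M_j-t_{jj})$, with $\beta=0$ if the denominator vanishes.

For the segments allocation game, SES is (1) and SCS is (3) with uniform $p$. In particular, SCS gives every segment of a trip at least $1/n$ of its toll.

### 2.3. Measures of inequality

For $z\in\mathbb R^n_+$, let $z_{(1)}\ge\dots\ge z_{(n)}$ be its ordered coordinates. If their sum is $V>0$, the Gini index is
$$G(z)=\frac1{2nV}\sum_{i,j}|z_i-z_j|=\frac1{nV}\sum_{j=1}^n(n+1-2j)\,z_{(j)}.\tag{4}$$

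A *density* is a non-negative function on $[0,1]$ with integral 1. Its *concentration curve* is
$$C_w(\tau)=\sup\Bigl\{\int_Bw:\ B\subseteq[0,1]\text{ has measure }\tau\Bigr\}.$$
Its Lorenz curve is $1-C_w(1-\tau)$, and its Gini index is $G(w)=2\int_0^1C_w-1$. The curve $C_w$ depends only on the distribution of the values of $w$, and
$$\|C_w-C_{w'}\|_\infty\le\|w-w'\|_1.\tag{5}$$

The *step density* of a vector $z$ takes the value $nz_i/V$ on the cell $((i-1)/n,i/n]$. We write $C_z$ for its concentration curve. Then $C_z(\kappa/n)$ is the share of the $\kappa$ largest coordinates, and the two definitions of $G$ agree.

The ranking found on the AP68 can already be reversed with three segments.

**Example 2.1.** Let $n=3$, $t_{22}=0$, and let the other five tolls equal 1. Then
$$f^{Sc}=\left(\tfrac53,\tfrac53,\tfrac53\right),\qquad f^{Se}=\left(\tfrac{11}6,\tfrac43,\tfrac{11}6\right),\qquad f^{Sp}=\left(\tfrac{13}7,\tfrac97,\tfrac{13}7\right).$$
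The Gini indices are $0$, $7/105$ and $8/105$. △

## 3. A Lorenz bound for the Myerson value

In this section we prove the bound for games on trees and then apply it to toll allocation methods.

### 3.1. The bound for convex tree games

The following result limits what the best-paid players can receive under the Myerson value.

**Theorem 3.1.** *Let $v$ be a non-negative convex tree game and $p$ a probability vector on $N$. Put $x=AT^p(v)$ and $y=Sh(v)$. Then, for every $\kappa\in\{1,\dots,n\}$,*
$$\sum_{j=1}^{\kappa}y_{(j)}\ \le\ \sum_{j=1}^n\min\Bigl\{1,\frac\kappa j\Bigr\}\,x_{(j)}.\tag{6}$$

The right-hand side is a convex function of $x$. Averaging the inequalities for the individual roots therefore gives a weaker statement than (6).

The proof uses two lemmas. The first allows us to work with dividends of either sign.

**Lemma 3.1.** *Let $v$ be a non-negative convex tree game and $r,s\in N$. Suppose that $\psi(I)\ge0$ depends on $I$ only through the pair $(\pi_I(r),\pi_I(s))$. Then $\sum_I t_I\,\psi(I)/|I|\ge0$.*

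*Proof.* It is enough to consider the indicator of the event $\pi_I(r)=i$, $\pi_I(s)=j$. By (2), this event is $\{i,j\}\subseteq I\subseteq D$, where $D=D_i^r\cap D_j^s$. For non-empty $S\subseteq D$ put
$$\omega_S=\int_0^1\tau^{|S|-1}(1-\tau)^{|D|-|S|}\,d\tau>0.$$
By the binomial theorem, $\sum_{S:\,I\subseteq S\subseteq D}\omega_S=\int_0^1\tau^{|I|-1}d\tau=1/|I|$. Therefore
$$\sum_{I:\,\{i,j\}\subseteq I\subseteq D}\frac{t_I}{|I|}=\sum_{S:\,\{i,j\}\subseteq S\subseteq D}\omega_S\sum_{I:\,\{i,j\}\subseteq I\subseteq S}t_I .$$
If $i\ne j$, the inner sum is $v(S)-v(S\setminus\{i\})-v(S\setminus\{j\})+v(S\setminus\{i,j\})$, which is non-negative by convexity. If $i=j$, it is the marginal contribution $v(S)-v(S\setminus\{i\})\ge0$. ∎

The second lemma produces the weights with which we compare $x$ and $y$. Given $u:N\to[1,\infty)$ and $a,j\in N$, write
$$U_a(j)=\max_{l\in[a,j]}u(l),\qquad U_a^-(j)=\max_{l\in[a,j]\setminus\{j\}}u(l),$$
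with the convention $U_a^-(a)=0$.

**Lemma 3.2.** *Let $p$ be a strictly positive probability vector and let $A\subseteq N$ have $\kappa\ge1$ elements. There is a function $u:N\to[1,\infty)$ such that:*

1. *for each $j$, the $j$-th smallest value of $u$, counted with multiplicity, is at least $\max\{1,j/\kappa\}$;*
2. *for every node $j$,*
$$\sum_{a\in A}\ \sum_{r:\,j\in[a,r]}p_r\bigl(U_a(j)-U_a^-(j)\bigr)=1.$$

*Proof.* Place an empty container of capacity 1 at each node. For each $(a,r)\in A\times N$, start a stream of constant rate $p_r$ at time 0. At any moment, this stream feeds the first container that is not full on the path from $a$ to $r$, beginning with $a$ itself. If the whole path is full, its output is discarded.

The feeding rates change only when a container becomes full. While some container $r$ is not full, the streams $(a,r)$ are not discarded, so a further container fills in finite time. Thus all containers are full after at most $n$ phases. Let $u(j)$ be the time at which container $j$ becomes full.

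Before time 1, each $a\in A$ is fed at rate 1 and no other container is fed. Hence $u\ge1$. The total output up to time $\tau$ is $\kappa\tau$, so at most $\kappa\tau$ containers are full by then. This proves statement 1.

If $j\in[a,r]$, the stream $(a,r)$ feeds $j$ exactly at the times $\tau$ with $U_a^-(j)\le\tau<u(j)$. This set of times has length $U_a(j)-U_a^-(j)$. Container $j$ receives one unit in total, which proves statement 2. ∎

*Proof of Theorem 3.1.* The right-hand side of (6) is continuous in $p$, so we may assume that $p$ is strictly positive. Let $A$ consist of $\kappa$ players with the largest payoffs in $y$, and take $u$ from Lemma 3.2.

Since $x\ge0$, statement 1 and the rearrangement inequality show that $\sum_ix_i/u(i)$ is at most the right-hand side of (6). By (1) and (3),
$$\sum_{i\in N}\frac{x_i}{u(i)}-\sum_{a\in A}y_a=\sum_I\frac{t_I}{|I|}\,Q(I),\qquad Q(I)=|I|\sum_{r}\frac{p_r}{u(\pi_I(r))}-|A\cap I|.\tag{7}$$
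By Lemma 3.1, it suffices to write $Q$ as a sum of non-negative functions, each depending on at most two gates.

For $a\in A$ and $s\in N$, define
$$\varphi_{as}(I)=\sum_{j\in I\cap[a,s]}\bigl(U_a(j)-U_a^-(j)\bigr)\ge0.$$
Summing statement 2 over $j\in I$ gives $|I|=\sum_{a\in A}\sum_sp_s\varphi_{as}(I)$. Hence
$$Q(I)=\sum_{a\in A}\sum_{r,s}p_rp_s\left(\frac{\varphi_{as}(I)}{u(\pi_I(r))}-\mathbf 1\{a\in I\}\right).\tag{8}$$

Fix $a\in A$ and abbreviate
$$\chi_r=\mathbf 1\{I\cap[a,r]\neq\emptyset\},\qquad b_r=U_a(\pi_I(r)),\qquad d=U_a^-(\pi_I(a)).$$
When $I\cap[a,r]$ is non-empty, it is the path from $\pi_I(a)$ to $\pi_I(r)$. It follows that
$$\chi_r=\mathbf 1\{\pi_I(a)\in[a,r]\}=\mathbf 1\{\pi_I(r)\in[a,r]\}.\tag{9}$$
It also follows that the sum defining $\varphi_{ar}$ telescopes:
$$\varphi_{ar}(I)=\chi_r\,(b_r-d).\tag{10}$$

If $a\in I$, then $d=0$ and $\chi_r=1$ for all $r$. Using this and (10), we obtain
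$$\frac{\varphi_{as}(I)}{u(\pi_I(r))}-\mathbf 1\{a\in I\}
=\varphi_{as}(I)\Bigl(\frac1{u(\pi_I(r))}-\frac{\chi_r}{b_r}\Bigr)
+\chi_r\chi_s\Bigl(\frac{b_s}{b_r}-1\Bigr)
+\mathbf 1\{a\notin I\}\,\chi_r\chi_s\Bigl(1-\frac d{b_r}\Bigr).$$
We examine the three terms in turn.

- In the first term, the bracket is non-negative because $b_r\ge u(\pi_I(r))$. By (9), it depends only on $\pi_I(r)$. The factor $\varphi_{as}(I)$ is a non-negative combination of the indicators $\mathbf 1\{j\in I\}=\mathbf 1\{\pi_I(j)=j\}$. So this term is a sum over $j$ of non-negative functions of $(\pi_I(j),\pi_I(r))$.

- The weights $p_rp_s$ in (8) are symmetric. We may therefore replace the second term by its average with the term in which $r$ and $s$ are exchanged, namely
$$\chi_r\chi_s\,\frac{(b_r-b_s)^2}{2b_rb_s}.$$
By (9), this is a non-negative function of $(\pi_I(r),\pi_I(s))$.

- The third term is non-negative by (10). The quantities $\mathbf 1\{a\notin I\}$, $\chi_r$, $\chi_s$ and $d$ are all determined by $\pi_I(a)$, again by (9). So this term depends only on $(\pi_I(a),\pi_I(r))$.

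Lemma 3.1 now shows that the difference in (7) is non-negative. ∎

### 3.2. Consequences for toll allocation methods

Summing the inequalities (6) gives the bound on the Gini index.

**Corollary 3.1.** *Under the assumptions of Theorem 3.1, if $v(N)>0$, then*
$$G(y)\le\frac12\Bigl(1-\frac1n+G(x)\Bigr).\tag{11}$$
*In particular, (6) and (11) hold for $y=f^{Se}(T)$ and $x=f^{Sc}(T)$, for every toll matrix $T$.*

*Proof.* Put $V=v(N)$. By (4), $nV\,G(y)=2\sum_{\kappa}\sum_{j\le\kappa}y_{(j)}-(n+1)V$. Since $\sum_{\kappa=1}^n\min\{1,\kappa/j\}=n-(j-1)/2$, inequality (6) gives
$$nV\,G(y)\le\sum_j(n-j)x_{(j)}=\tfrac12\bigl(nV\,G(x)+(n-1)V\bigr).\qquad∎$$

This guarantee can be traced to the axioms of the SCS method. Four of the five axioms in Theorem 5.1 of Soto-Rodríguez et al. (2025) are the following. As in that paper, a method $f$ assigns non-negative payoffs.

**Efficiency.** The payoffs add up to the total toll.

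**Linearity.** The method commutes with non-negative linear combinations of toll matrices.

**Inessential segment.** A segment with $M_i=0$ receives nothing.

**Indifference to individual extensions.** If $h>1$, then $f_i(\delta^{hk})=f_i(\delta^{h-1,k})$ for $h<i\le k$. If $k<n$, then $f_i(\delta^{hk})=f_i(\delta^{h,k+1})$ for $h\le i<k$.

**Proposition 3.1.** *If $f$ satisfies these four axioms, then (6) and (11) hold for $x=f(T)$ and $y=f^{Se}(T)$, for every $T$.*

*Proof.* Each $f(\delta^{hk})$ is a probability vector supported on $[h,k]$. By the last axiom, it is obtained from $f(\delta^{h-1,k})$ by moving the mass of $h-1$ to $h$, when $h>1$. Likewise, it is obtained from $f(\delta^{h,k+1})$ by moving the mass of $k+1$ to $k$, when $k<n$. By induction, $f(\delta^{hk})$ is the image of $p=f(\delta^{1n})$ under $\pi_{[h,k]}$. By linearity, $f(T)$ is the solution $AT^p$ of the segments allocation game. Theorem 3.1 and Corollary 3.1 apply. ∎

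Within this class of methods, the bound is exact for every $n$.

**Example 3.1.** Let $f$ give each toll to the exit segment, which corresponds to $p_n=1$. Take $x_1\ge\dots\ge x_n\ge0$, not all zero, and $T=\sum_jx_j\delta^{1j}$. Then $f(T)=x$ and $f_i^{Se}(T)=\sum_{j\ge i}x_j/j$. Equality holds in (6) for all $\kappa$. △

## 4. The attainable Gini indices

Example 3.1 does not concern the SCS method, whose root is uniform. In this section we show that the bound is also sharp for SCS on long highways, and that the Lorenz curve of SPS can be chosen independently of the other two.

### 4.1. Highways with prescribed Lorenz curves

For a non-increasing density $w$, put
$$\widehat w(s)=\int_s^1\frac{w(\sigma)}{\sigma}\,d\sigma .$$
This is again a non-increasing density. Fubini's theorem and an integration by parts give, for $0<\tau\le1$,
$$C_{\widehat w}(\tau)=\int_0^1\min\Bigl\{1,\frac\tau s\Bigr\}w(s)\,ds=\tau+\tau\int_\tau^1\frac{C_w(s)}{s^2}\,ds.\tag{12}$$

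For $\lambda\in[0,1]$, let $w_\lambda(s)=\widehat w(s/\lambda)$ for $s<\lambda$ and $w_\lambda(s)=1$ for $s\ge\lambda$. Thus $w_0$ is the equal division and $w_1=\widehat w$ almost everywhere. If $\lambda'<\lambda$, we obtain a rearrangement of $w_\lambda$ from $w_{\lambda'}$ by placing a rescaled copy of $\widehat w$ on $[\lambda',\lambda]$. Hence, by (5),
$$\|C_{w_\lambda}-C_{w_{\lambda'}}\|_\infty\le2|\lambda-\lambda'|.\tag{13}$$

**Theorem 4.1.** *Let $w$ be a non-increasing density, $q$ any density, $\lambda\in[0,1]$ and $\varepsilon>0$. For every sufficiently large $n$ there is a toll matrix $T$ on $n$ segments with*
$$\|C_{f^{Se}(T)}-C_{w_\lambda}\|_\infty<\varepsilon,\qquad\|C_{f^{Sp}(T)}-C_q\|_\infty<\varepsilon,\qquad\|C_{f^{Sc}(T)}-C_w\|_\infty<\varepsilon.$$

We first pass to a continuous highway. A *random trip* is a random pair $(\xi,\eta)$ with $0\le\xi<\eta\le1$ almost surely, such that $\xi$ has a density $e$ and $\eta$ has a density $o$. Its *load* is $\ell(s)=\Pr(\xi\le s\le\eta)$. We attach three densities to it:
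$$Y(s)=\mathbb E\Bigl[\frac{\mathbf 1\{\xi\le s\le\eta\}}{\eta-\xi}\Bigr],\qquad P(s)=\frac{\ell(s)}{\int_0^1\ell},\qquad X(s)=s\,e(s)+\ell(s)+(1-s)\,o(s).$$

**Lemma 4.1.** *Given a random trip, let $T^n$ have tolls $t_{hk}=\Pr(\lceil n\xi\rceil=h,\ \lceil n\eta\rceil=k)$. As $n\to\infty$, the step densities of $f^{Se}(T^n)$, $f^{Sp}(T^n)$ and $f^{Sc}(T^n)$ converge in $L^1$ to $Y$, $P$ and $X$, respectively.*

*Proof.* Let $J_n$ be the union of the cells numbered $\lceil n\xi\rceil,\dots,\lceil n\eta\rceil$. It contains $[\xi,\eta]$, and its length $|J_n|$ is at most $\eta-\xi+2/n$. The step density of SES is $\mathbb E[\mathbf 1_{J_n}/|J_n|]$. The $L^1$ distance between $\mathbf 1_{J_n}/|J_n|$ and the uniform density on $[\xi,\eta]$ is at most 2 and tends to 0 almost surely. Bounded convergence gives the first limit.

The step function with values $M_i$ is $\mathbb E[\mathbf 1_{J_n}]$, which tends to $\ell$ in $L^1$. Moreover, $\sum_it_{ii}\le\Pr(\eta-\xi\le1/n)\to0$. So the part of the revenue that SPS divides in proportion to $M_i-t_{ii}$ tends to 1, and the step function with these values tends to $\ell$. Since $\int\ell>0$, the second limit follows.

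On cell $i$, the step density of SCS equals
$$\frac{i-1}n\,(ne_i)+M_i+\frac{n-i}n\,(no_i).$$
The numbers $ne_i$ and $no_i$ are the averages of $e$ and $o$ over the cell, and such averages converge in $L^1$ to $e$ and $o$. This gives the third limit. ∎

*Proof of Theorem 4.1.* By Lemma 4.1 and (5), it suffices to construct random trips, indexed by integers $m\ge3$, for which $C_Y\to C_{w_\lambda}$, $C_P\to C_q$ and $C_X\to C_w$ uniformly as $m\to\infty$.

Near position $\theta$ of the highway, SCS gives about $\theta$ of the toll of a short trip to its entrance and $1-\theta$ to its exit. We therefore begin with two patterns in which $\theta e+(1-\theta)o$ is prescribed.

*Step 1: nested trips.* Let $\theta\in(0,1)$, let $R$ have density $w$, and put
$$\xi=\theta-\theta R,\qquad\eta=\theta+(1-\theta)R .$$
Define $\rho(s)=(\theta-s)/\theta$ for $s\le\theta$ and $\rho(s)=(s-\theta)/(1-\theta)$ for $s\ge\theta$. The map $\rho$ preserves Lebesgue measure.

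The entrance density is $(w\circ\rho)/\theta$ on $[0,\theta]$, and the exit density is $(w\circ\rho)/(1-\theta)$ on $[\theta,1]$. The trip has length $R$, and it contains $s$ exactly when $\rho(s)\le R$. Hence
$$\theta e+(1-\theta)o=w\circ\rho,\qquad Y=\widehat w\circ\rho .$$
These are rearrangements of $w$ and $\widehat w$.

*Step 2: sliding trips.* Let $\widetilde w(s)=w(ms-\lfloor ms\rfloor)$, a rearrangement of $w$ with period $1/m$. Let $\xi$ have density $\frac m{m-1}\widetilde w$ on $[0,1-1/m]$, and put $\eta=\xi+1/m$. On $[1/m,1-1/m]$ we have
$$e=o=\tfrac m{m-1}\,\widetilde w\ge\widetilde w,\qquad Y=\tfrac m{m-1}\ge1.$$
Both $\widetilde w$ and the constant 1 have mass $2/m$ outside this interval. Any two densities satisfy $\|g-g'\|_1=2\int(g'-g)^+$. Thus, for every $\theta$,
$$\|\theta e+(1-\theta)o-\widetilde w\|_1\le4/m,\qquad\|Y-1\|_1\le4/m.$$

*Step 3: local traffic.* Divide $[0,1]$ into $m$ equal blocks, with midpoints $\theta_1,\dots,\theta_m$. Choose a block $j$ uniformly at random. If $j\le\lambda m$, draw a nested trip with $\theta=\theta_j$. Otherwise draw a sliding trip. Map the trip into block $j$ by the increasing affine bijection.

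On each block, the functions $e$, $o$ and $Y$ of the resulting random trip are those of the chosen pattern, with the variable rescaled. The load satisfies $\int\ell\le1/m$. On block $j$,
$$X-\bigl(\theta_je+(1-\theta_j)o\bigr)=(s-\theta_j)(e-o)+\ell ,$$
and $|s-\theta_j|\le1/(2m)$. Over all blocks together, this difference has $L^1$ norm at most $2/m$.

By Steps 1 and 2, $X$ is therefore within $6/m$ of a rearrangement of $w$. Also, $Y$ is within $4/m$ of a rearrangement of $w_{\lambda'}$, where $\lambda'=\lfloor\lambda m\rfloor/m$. By (5) and (13),
$$\|C_X-C_w\|_\infty\le6/m,\qquad\|C_Y-C_{w_\lambda}\|_\infty\le6/m .$$

*Step 4: a small amount of longer traffic.* Put $\gamma=m^{-1/3}$ and let $Z$ have density $q$. Consider the trip from $(1-\gamma)Z$ to $(1-\gamma)Z+\gamma$. Its load is $\gamma q_\gamma$, where $q_\gamma$ is the convolution of the density of $(1-\gamma)Z$ with the uniform density on $[0,\gamma]$. Dilations and translations are continuous in $L^1$, so $q_\gamma\to q$ in $L^1$ as $m\to\infty$.

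Use this trip with probability $\gamma$, and the trip of Step 3 otherwise. The densities $X$ and $Y$ are affine in the law of the trip, so each differs from that of Step 3 by at most $2\gamma$ in $L^1$. The new load is $\gamma^2q_\gamma$ plus a non-negative function of mass at most $1/m=\gamma^3$. Hence $\|P-q_\gamma\|_1\le2\gamma$. Letting $m\to\infty$ gives the three required limits. ∎

The choice $\lambda=1$ shows that the Lorenz bound is asymptotically exact, whatever the Lorenz curve of SCS.

**Corollary 4.1.** *For $\lambda=1$, let $T$ be as in Theorem 4.1, $x=f^{Sc}(T)$ and $y=f^{Se}(T)$. Then the two sides of (6) differ by at most $2\varepsilon V$, for every $\kappa$.*

*Proof.* Put $\tau=\kappa/n$ and let $g$ be the step density of $(x_{(1)},\dots,x_{(n)})$. On cell $j$ we have $\min\{1,\kappa/j\}\le\min\{1,\tau/s\}$. So the right-hand side of (6) is at most $V\,C_{\widehat g}(\tau)$. The last expression in (12) gives $C_{\widehat g}(\tau)\le C_{\widehat w}(\tau)+\varepsilon$. The left-hand side of (6) is at least $V(C_{\widehat w}(\tau)-\varepsilon)$. ∎

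### 4.2. The region of Gini triples

We can now describe all restrictions on the three Gini indices that persist on long highways.

**Theorem 4.2.** *The closure of the set of triples*
$$\bigl(G(f^{Se}(T)),\ G(f^{Sp}(T)),\ G(f^{Sc}(T))\bigr),$$
*taken over all $n$ and all toll matrices on $n$ segments, is*
$$\{(a,b,c)\in[0,1]^3:\ 2a\le1+c\}.$$

*Proof.* Corollary 3.1 gives one inclusion. For the other, it suffices to approximate the points of this set with $b,c<1$, since they are dense in it.

Let $q$ and $w$ be the uniform densities on $[0,1-b]$ and $[0,1-c]$. Then $G(q)=b$ and $G(w)=c$. Integrating (12) over $\tau$ gives
$$G(\widehat w)=1-\int_0^1s\,w(s)\,ds=\frac{1+c}2.$$
By (13), $G(w_\lambda)$ is continuous in $\lambda$. It equals 0 at $\lambda=0$ and $(1+c)/2$ at $\lambda=1$, so it equals $a$ for some $\lambda$. Theorem 4.1 then gives a toll matrix whose three indices are each within $2\varepsilon$ of $a$, $b$ and $c$. ∎

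For instance, the triple $(1/2,1,0)$ lies in the region. Near it, SCS is almost perfectly equal and SPS gives almost all the revenue to a small fraction of the segments.

## 5. Highways with a given number of segments

The examples above need long highways. We now measure how fast the methods can separate as $n$ grows. For two methods $f$ and $f'$, let
$$R_n(f,f')=\sup_T\frac{1-G(f(T))}{1-G(f'(T))},$$
where $T$ ranges over the toll matrices on $n$ segments. The constants in statements 2 to 4 below have not been optimized.

**Theorem 5.1.** *Let $n\ge4$.*

1. *$R_n(f^{Sc},f^{Se})\le2$, and this ratio tends to 2 as $n\to\infty$.*
2. *$\sqrt n/5\le R_n(f^{Se},f^{Sc})\le8\sqrt n$.*
3. *$\sqrt n/16\le R_n(f^{Se},f^{Sp})\le\sqrt n$ and $\sqrt n/32\le R_n(f^{Sc},f^{Sp})\le2\sqrt n$.*
4. *Both $R_n(f^{Sp},f^{Se})$ and $R_n(f^{Sp},f^{Sc})$ lie between $n/10$ and $n$.*

*Proof.* For a non-negative vector $g$, put
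$$W(g)=\sum_{i,j}\min\{g_i,g_j\}=\min_\sigma\sum_i(2\sigma(i)-1)g_i .$$
The minimum is over permutations of $N$, and it is attained when $\sigma$ ranks the coordinates in decreasing order. The function $W$ is monotone and positively homogeneous. If $g$ has sum $V>0$, then $W(g)=nV(1-G(g))$ and $V\le W(g)\le nV$. So the ratios in the theorem are ratios of values of $W$. Write $y$, $z$ and $x$ for the SES, SPS and SCS allocations, and put $K=\lceil\sqrt n\,\rceil\le2\sqrt n$.

*Statement 1.* The bound follows from (11). The limit follows from Theorem 4.1 with $w=1$ and $\lambda=1$.

*Statement 2.* Let $\sigma$ rank $x$ in decreasing order, put $L=\lfloor\sqrt n\rfloor$, and define
$$c(j)=\min\Bigl\{\sigma(j),\ (2L-1)\min_{i:\,|i-j|<L}\sigma(i)\Bigr\}.$$
For any $\mu>0$, at most $\mu$ segments have the first entry of this minimum at most $\mu$, and the same holds for the second entry. Ranking the segments by increasing $c$ therefore gives a permutation $\sigma'$ with $\sigma'\le2c$.

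We claim that $\sum_jc(j)y_j\le2\sqrt n\sum_i\sigma(i)x_i$. By linearity, it suffices to check a single trip.

- If the trip has at most $L$ segments, then $c(j)\le2\sqrt n\,\sigma(i)$ for all $i,j$ on the trip.
- Otherwise it has more than $\sqrt n$ segments. Then $y\le\sqrt n\,x$, because SCS gives each of them at least $1/n$ of the toll. Moreover, $c\le\sigma$.

This proves the claim, and so $W(y)\le4\sum_jc(j)y_j\le8\sqrt n\,W(x)$.

For the lower bound take $T=\delta^{1K}$. Then $W(y)=K$. Under SCS, the segments $1,\dots,K-1$ receive $1/n$ each, so $W(x)\le1+K^2/n\le5$.

*Statement 3.* Put $y_i'=y_i-t_{ii}$, $z_i'=z_i-t_{ii}$ and $V'=V-\sum_it_{ii}$. If $V'=0$, then $y=z$. Assume that $V'>0$. Then $y'_i\le(M_i-t_{ii})/2=z'_i/(2\beta)$. If $2\beta\ge1/\sqrt n$, this gives $y\le\sqrt n\,z$, and hence $W(y)\le\sqrt n\,W(z)$.

Suppose that $2\beta<1/\sqrt n$. Since $z'_i\le\beta V'$ for all $i$, we have $\min\{z'_i,z'_j\}\ge z'_iz'_j/(\beta V')$. Thus $W(z')\ge V'/\beta>2\sqrt n\,V'$. If $\sigma$ ranks $z$ in decreasing order, then
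$$\sum_i(2\sigma(i)-1)y'_i\le2nV'\le\sqrt n\,W(z')\le\sqrt n\sum_i(2\sigma(i)-1)z'_i.$$
Adding the terms $(2\sigma(i)-1)t_{ii}$ gives $W(y)\le\sqrt n\,W(z)$ again. By statement 1, also $W(x)\le2\sqrt n\,W(z)$.

For the lower bounds take $T=\delta^{1K}+\frac1n\sum_{i<n}\delta^{i,i+1}$. Every $y_i$ is at least $1/(2n)$, so $W(y)\ge n/2$. Every $x_i$ with $1<i<n$ is at least $1/n$, so $W(x)\ge(n-2)^2/n\ge n/4$. On the other hand, $\beta\le2/K$ and $M_i\le\mathbf 1\{i\le K\}+2/n$. Hence
$$W(z)\le\frac2K\,(K^2+2n)\le8\sqrt n .$$

*Statement 4.* The upper bounds follow from $V\le W\le nV$. For the lower bounds take $T=\delta^{12}+\frac2n\delta^{1n}$. Here $\beta\ge1/4$, so every $z_i$ is at least $1/(2n)$ and $W(z)\ge n/2$. Both SES and SCS divide the toll of $[1,n]$ equally. The permutation $\sigma(i)=i$ then shows that $W(y)$ and $W(x)$ are at most $3+2=5$. ∎

## 6. Concluding remarks

We have determined which comparisons between the Gini indices of SES, SPS and SCS remain valid on arbitrarily long linear highways. Table 1 collects the worst-case ratios. Only one of the six is bounded.

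| $R_n(f,f')$ | $f'=$ SES | $f'=$ SPS | $f'=$ SCS |
|---|---|---|---|
| $f=$ SES | – | $\Theta(\sqrt n)$ | $\Theta(\sqrt n)$ |
| $f=$ SPS | $\Theta(n)$ | – | $\Theta(n)$ |
| $f=$ SCS | $2-o(1)$ | $\Theta(\sqrt n)$ | – |

*Table 1. Largest factor by which the equality index of $f$ can exceed that of $f'$.*

Since $M_i=\sum_{h\le i}e_h-\sum_{k<i}o_k$, the SCS allocation can be computed from the entrance and exit totals alone. Theorem 3.1 therefore limits the inequality of SES even when the full toll matrix is unknown. It is a worst-case guarantee, and it can be loose on real data. The published AP68 shares give Gini indices of about $0.24$, $0.12$ and $0.32$ for SES, SPS and SCS, while (11) bounds the first by about $0.64$.

Several questions remain open. Theorem 4.1 realizes the extreme Lorenz curves of SES and a path between them, but we have not described all attainable triples of Lorenz curves. We do not know the exact value of $R_n(f^{Sc},f^{Se})$ for general $n$. Finally, our proof relies on gates in a tree, and it would be interesting to know which networks with cycles admit a similar bound for the methods of Shan and Chu (2026).

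## Appendix A. On the assumptions of the Lorenz bound

Two examples show that natural weakenings of Theorem 3.1 are false.

1. *The vector $x$ cannot be an arbitrary core allocation.* Let $n=3$ and $T=\delta^{12}+\delta^{22}+\delta^{23}$. Giving these three tolls to segments 1, 2 and 3, respectively, yields the core allocation $x=(1,1,1)$. However, $f_2^{Se}(T)=2>1+\frac12+\frac13$, so (6) fails for $\kappa=1$.

2. *Convexity cannot be replaced by superadditivity.* Take a tree with centre $c$ and $m$ legs $c-b_j-l_j$. Give dividend 1 to $\{c\}$ and to each of $\{l_j\}$, $\{c,b_j\}$ and $\{b_j,l_j\}$. Give dividend $-1$ to each $\{c,b_j,l_j\}$. Then
$$v(S)=|S|-\bigl|\{j:\ b_j\in S,\ c\notin S,\ l_j\notin S\}\bigr|.$$
This game is non-negative. It is superadditive, because an index $j$ counted for a disjoint union is also counted for the part containing $b_j$. Every set $D_i^r$ is connected and different from each $\{b_j\}$, so its worth equals its size. Hence $AT^p(v)=(1,\dots,1)$ for all $p$. For $\kappa=1$, the right-hand side of (6) is at most $1+\ln(2m+1)$, whereas $Sh_c(v)=1+m/6$. So (6) fails for $m=24$.
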